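\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\gr}{{\downarrow}}

\title{Learning Implicitly in Linear Arithmetic:\\ One Sample for Every Query}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implicit learning answers logical queries directly from imprecise examples. For linear arithmetic, Rader, Mocanu, Belle and Juba proved it sound and complete for one knowledge base and one query, both fixed before the examples are drawn. Their algorithm can be unsound, at any sample size, if these are chosen afterwards. We give an algorithm that, from a single sample, is correct for all knowledge bases and all queries simultaneously. For linear constraints in $n$ variables, it runs in expected polynomial time and uses $\tilde O(n^3\epsilon/\gamma^2)$ examples, where $1-\epsilon$ is the target validity and $\gamma$ is the accuracy. This number does not depend on how many queries are asked, how many constraints they contain, or how precise their coefficients are. For arbitrary formulas, we show that $\tilde O(n^2s\epsilon/\gamma^2)$ examples and polynomially many solver calls suffice for all entailments that use explicit premises of total size at most $s$, where $s\ge n$. We prove that the latter bound is optimal up to logarithmic factors, even among algorithms with unlimited running time.
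\end{abstract}

\section{Introduction}

A data set is rarely collected to settle a single question. Its users inspect it, add rules to their knowledge base, and choose each query in the light of earlier answers. Often the rules are themselves mined from the same data. A system that combines learning with reasoning should remain trustworthy under such use.

PAC-Semantics \cite{valiant} gives a precise meaning to conclusions drawn from examples. Within it, \emph{implicit learning} \cite{khardon,juba13} decides a query without writing down the knowledge that supports it. Mocanu, Belle and Juba \cite{mocanu} brought this method to arithmetic, and Rader, Mocanu, Belle and Juba \cite{rader} extended it to examples in which each variable is only known to lie in an interval. Their algorithm, DecidePAC, rejects a query that is often false. It accepts a query that follows from the explicit knowledge base together with some implicit knowledge that most examples witness.

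This guarantee concerns one knowledge base and one query, chosen independently of the sample. A union bound extends it to many queries, but then the sample grows with their description length. Uniform convergence cannot remove the dependence on size, since conjunctions of linear inequalities have infinite VC dimension even in the plane. Section~\ref{sec:example} shows that DecidePAC does fail in this situation.

We show that a different algorithm succeeds. It accepts only when a small part of the explicit knowledge, the same for all examples, already settles the query on most of them. Such a part is too small to overfit, and we prove that one can be found efficiently. As in \cite{rader}, the distribution and the process that blurs the examples are arbitrary, and the implicit knowledge is never constructed.

\subsection{Theoretical Contributions}
\begin{enumerate}
\item An implicit learning theorem that holds for all knowledge bases and queries at once, with a sample whose size is independent of theirs (Theorem~\ref{thm:main} and Corollary~\ref{cor:linear}).
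\item A lower bound, for every algorithm, that matches Theorem~\ref{thm:main} up to logarithmic factors in all of its parameters (Theorem~\ref{thm:lower}).
\item A guarantee for optimisation in which one sample serves every linear program (Corollary~\ref{cor:opt}).
\end{enumerate}
Our sample is larger than the one DecidePAC needs for a single query fixed in advance. The lower bound shows that this is the price of the simultaneous guarantee.

\section{Preliminaries}

This section fixes our notation and states the result that we strengthen.

\subsection{Logic}

\paragraph{Syntax.} We work in quantifier-free linear real arithmetic with $n$ variables. An \emph{atom} has the form $a\cdot x\bowtie b$, where $\bowtie$ is one of $<,\le,=,\neq$. We call it \emph{convex} unless $\bowtie$ is $\neq$. The negation of an atom is equivalent to an atom, so we take formulas to be built from atoms by $\wedge$ and $\vee$. The \emph{size} $|F|$ of a formula is its number of atom occurrences, regardless of the coefficients. We identify a finite set $J$ of formulas with their conjunction, so $|J|$ is their total size. Cardinality is written $\#$.

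\paragraph{Semantics.} Formulas are evaluated on assignments $\pmb\rho\in\mathbb R^n$. A \emph{solver} $A$ returns either a model of its input or UNSAT. For conjunctions of convex atoms, linear programming gives a polynomial-time solver. Statements about running time assume that coefficients and interval endpoints are rational and given in binary.

\subsection{PAC-Semantics}

\begin{definition}[Validity \cite{valiant}]
Let $D$ be a distribution on $\mathbb R^n$, and write $D(F)=\Pr_{\pmb\rho\sim D}[\pmb\rho\models F]$. The formula $F$ is \emph{$(1-\epsilon)$-valid} if $D(F)\ge1-\epsilon$.
\end{definition}

\begin{definition}[Blurring and witnessing \cite{rader}]
A \emph{partial interval} $\phi$ is a product of $n$ nonempty closed intervals, which may be unbounded. The conjunction of its finite bounds is $\phi\gr$. A \emph{blurring process} $\pmb B$ is a random function that sends each assignment to a partial interval containing it. Applying it to a draw from $D$ gives the distribution $\pmb B(D)$. A formula $I$ is \emph{witnessed} under $\phi$ if $\phi\gr\models I$.
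\end{definition}

Given a knowledge base (KB) $\Delta$, a query $\alpha$ and independent examples $\phi^{(1)},\dots,\phi^{(m)}$ from $\pmb B(D)$, DecidePAC accepts if the entailment $\Delta\wedge\phi^{(i)}\gr\models\alpha$ fails for at most $\epsilon m$ indices $i$.

\begin{theorem}[\cite{rader}, Theorem 10]\label{thm:old}
Fix $\Delta$ and $\alpha$, and then draw $m\ge\frac1{2\gamma^2}\ln\frac1\delta$ examples. With probability at least $1-\delta$, DecidePAC rejects if $\Delta\Rightarrow\alpha$ is not $(1-\epsilon-\gamma)$-valid, and it accepts if $\Delta\wedge I\models\alpha$ for some $I$ witnessed with probability at least $1-\epsilon+\gamma$.
\end{theorem}

For a formula $F$, let
\[
U(F)=\Pr_{\phi\sim\pmb B(D)}[F\wedge\phi\gr\text{ is satisfiable}],
\]
and let $\hat U(F)$ be the corresponding fraction of the sample. Let $\pmb\rho^{(i)}$ be the hidden assignment from which $\phi^{(i)}$ was produced, and let $\hat D(F)$ be the fraction of these assignments that satisfy $F$. An algorithm cannot observe $\hat D$. However, $\pmb\rho^{(i)}\in\phi^{(i)}$, so $\hat D(F)\le\hat U(F)$.

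\subsection{Tools from Learning Theory}

We use three known results.

\begin{theorem}[Sign patterns; \cite{warren}, see \cite{goldberg}]\label{thm:sign}
Any $M\ge1$ real polynomials of degree at most $t\ge1$ in $p$ variables realise at most $(8etM)^p$ sign vectors in $\{-,0,+\}^M$.
\end{theorem}

\begin{theorem}[Nets \cite{haussler,blumer}]\label{thm:net}
There is a constant $c_0$ with the following property. For a family of sets of VC dimension at most $d\ge1$, any distribution, and $0<\xi\le1/2$, a sample of at least $c_0(d/\xi)\ln(1/\xi)$ independent points meets every set of measure greater than $\xi$ in the family, with probability at least $3/4$.
\end{theorem}

\begin{theorem}[Relative deviations; see \cite{boucheron}, Theorem 5.1]\label{thm:vc}
Suppose that a class of events induces at most $\Pi(N)$ subsets on any $N$ points. Let $\hat P$ be the empirical measure of $m$ independent draws from $P$, and let $\kappa=\frac4m(\ln\Pi(2m)+\ln\frac8\delta)$. With probability at least $1-\delta$, every event $E$ in the class satisfies $P(E)-\hat P(E)\le\sqrt{\kappa P(E)}$ and $\hat P(E)-P(E)\le\sqrt{\kappa\hat P(E)}$.
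\end{theorem}

Our classes are semialgebraic, so the usual measurability conditions hold. The function $v-\sqrt{\kappa v}$ is nonpositive on $[0,\kappa]$ and increasing afterwards. The conclusion of Theorem~\ref{thm:vc} therefore gives, for every $v\ge0$:
\begin{equation}\label{eq:transfer}
\text{if one of $P(E),\hat P(E)$ is at least $v$, then the other is at least $v-\sqrt{\kappa v}$.}
\end{equation}

\section{Motivating Example}\label{sec:example}

Consider a sensor that reports the direction $x\in\mathbb R^2$ of a load on a beam. A third variable $z$, the strength of the beam, is never observed. An engineer looks at the $m$ recorded directions and writes one rule for each of them:
\[
\Delta=\bigwedge_{i=1}^m\,(z\ge x^{(i)}\cdot x).
\]
The engineer then asks the query $\alpha:(z\ge1)$.

Suppose that $x$ is uniform on $100m$ rational points of the unit circle. Suppose also that $z$ always equals the largest inner product between two distinct such points, which is less than $1$. Every example is consistent with $\Delta$. In example $i$, rule $i$ yields $z\ge1$, so DecidePAC accepts without recording a single failure. Yet $\alpha$ is always false, while $\Delta$ is true whenever $x$ is not one of the recorded directions. Thus $\Delta\Rightarrow\alpha$ holds with probability at most $0.01$. This happens for every $m$, with only three variables.

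The warning sign is that the examples need different rules to prove the query. We will see that if the query follows from $\Delta$ and a witnessed conjunction of linear constraints, then a few rules suffice for most examples at once.

\section{Extending the Learning Guarantee}

Let $\Gamma$ consist of the conjuncts of $\Delta$ and of $\neg\alpha$, so that $\Gamma\equiv\Delta\wedge\neg\alpha$. We call its members \emph{constraints}. They may be arbitrary formulas of size at least $1$. Note that $D(\Gamma)$ is the probability that $\Delta\Rightarrow\alpha$ fails.

\begin{definition}[Core]
We write $\Delta\wedge I\models_s\alpha$ if $I\wedge J$ is unsatisfiable for some $J\subseteq\Gamma$ with $|J|\le s$. Such a $J$ is a \emph{core}. The size and form of $I$ are unrestricted.
\end{definition}

\begin{proposition}\label{prop:helly}
Suppose that $\Delta\wedge I\models\alpha$.
\begin{enumerate}
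\item[(a)] If $s\ge|\Delta|+|\alpha|$, then $\Delta\wedge I\models_s\alpha$.
\item[(b)] If $\Delta$, $I$ and $\neg\alpha$ are conjunctions of convex atoms, then $\Delta\wedge I\models_{n+1}\alpha$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), take $J=\Gamma$. For (b), the atoms of $I$ and $\Gamma$ define finitely many convex sets in $\mathbb R^n$ with no common point. By Helly's theorem, some subfamily of at most $n+1$ of them has no common point. Let $J$ consist of the members of this subfamily that belong to $\Gamma$.
\end{proof}

Our procedure, CorePAC, is given in Algorithm~\ref{alg:core}. Throughout this section, $s\ge n$ is an integer, $0<\gamma\le\epsilon<1$, and
\[
\Lambda=\lceil\log_2(4s/\gamma)\rceil,\qquad L=\lceil\log_2(2\epsilon/\gamma)\rceil .
\]
Then $L\le\Lambda$, $2^{-L}\ge\gamma/4$ and $2^{-L}\epsilon\le\gamma/2$. (If $\gamma>\epsilon$, no query has to be accepted.)

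\begin{theorem}[Simultaneous implicit learning]\label{thm:main}
There is an absolute constant $C$ such that the following holds for every distribution $D$ and blurring process $\pmb B$. Draw
\[
m\ \ge\ C\,\frac{\epsilon}{\gamma^2}\Big(n^2s\Lambda^5+\ln\frac1\delta\Big)
\]
examples from $\pmb B(D)$. With probability at least $1-\delta$, the sample is such that, for \emph{all} $\Delta$ and $\alpha$ of any size, and regardless of the algorithm's random choices:
\begin{itemize}
\item CorePAC rejects whenever $\Delta\Rightarrow\alpha$ is not $(1-\epsilon-\gamma)$-valid; and
\item CorePAC accepts whenever $\Delta\wedge I\models_s\alpha$ for some $I$ witnessed with probability at least $1-\epsilon+\gamma$.
\end{itemize}
On every input, CorePAC makes $O(ms(\epsilon/\gamma)\log(2|\Gamma|))$ calls to $A$ in expectation, each on a formula $R\wedge\phi^{(i)}\gr$ with $R\subseteq\Gamma$. Its remaining work takes expected time polynomial in $s$, $1/\gamma$ and the input length.
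\end{theorem}

By Proposition~\ref{prop:helly}(a), the two conditions are exactly those of Theorem~\ref{thm:old} for all pairs with $|\Delta|+|\alpha|\le s$. For linear constraints, part (b) removes the size restriction altogether.

\begin{corollary}[Linear constraints]\label{cor:linear}
Take $s=n+1$, so that $m=O\big(\epsilon\gamma^{-2}(n^3\log^5(2n/\gamma)+\log(1/\delta))\big)$ examples suffice. With probability at least $1-\delta$, the following holds simultaneously for every conjunction $\Delta$ of convex atoms and every inequality, or disjunction of inequalities, $\alpha$. CorePAC rejects if $\Delta\Rightarrow\alpha$ is not $(1-\epsilon-\gamma)$-valid. It accepts if $\Delta\wedge I\models\alpha$ for some conjunction $I$ of convex atoms witnessed with probability at least $1-\epsilon+\gamma$. It runs in expected polynomial time.
\end{corollary}

The proof of Theorem~\ref{thm:main} has three parts. We find approximate cores, bound the number of ways in which small formulas can behave on a sample, and then combine cores of different accuracies.

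\begin{algorithm}[t]
\KwIn{Solver $A$, KB $\Delta$, query $\alpha$, parameters $s,\epsilon,\gamma$, examples $\phi^{(1)},\dots,\phi^{(m)}$}
\KwOut{Accept/Reject}
$G\leftarrow\{g\in\Gamma:|g|\le s\}$\;
\lIf{$G=\emptyset$}{\Return Reject}
\For{$j=0,\dots,L$}{
 $R_j\leftarrow\mathrm{FindCore}(G,2^{-j})$\;
 \lIf{this call returned Fail}{\Return Reject}
}
\Return Accept\;
\caption{CorePAC}\label{alg:core}
\end{algorithm}

\begin{algorithm}[t]
\KwIn{Set $G$ of $k\ge1$ constraints, each of size at most $s$; slack $\mu\in[\gamma/4,1]$}
\KwOut{A subset of $G$, or Fail}
$\lambda\leftarrow c\,ns\Lambda^2/\mu$,\quad $T\leftarrow\lceil 8s\lceil\log_2(2k)\rceil/\mu\rceil$,\quad $w_g\leftarrow1$ for all $g\in G$\;
\For{$T$ rounds}{
 $W\leftarrow\sum_gw_g$; let $\pi$ be the distribution with $\pi_g\propto w_g/|g|$; $\bar s\leftarrow\sum_g\pi_g|g|$\;
 \Repeat{$|R|\le8\lambda$ and $\sum_{g:\,y_i\not\models g}w_g/|g|\le\mu W/(8s)$ for all $i\in S$}{
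  $R\leftarrow$ the set obtained from $\lceil\lambda/\bar s\rceil$ independent draws from $\pi$\;
  Call $A$ on $R\wedge\phi^{(i)}\gr$ for $i=1,\dots,m$\;
  $S\leftarrow$ the satisfiable indices; $y_i\leftarrow$ the model returned for $i\in S$\;
 }
 \lIf{$\#S\le(1+\mu)\epsilon m$}{\Return $R$}
 \ForEach{$g\in G$}{
  $b_g\leftarrow\#\{i\in S:y_i\not\models g\}\,/\,(|g|\cdot\#S)$\;
  $w_g\leftarrow w_g(1+b_g)$\;
 }
}
\Return Fail\;
\caption{FindCore}\label{alg:find}
\end{algorithm}

\subsection{Finding a Core}

Trying all candidate cores would take time exponential in $s$. Algorithm~\ref{alg:find} instead adapts the reweighting method of Clarkson \cite{clarkson} and Br\"onnimann and Goodrich \cite{bronnimann}. It samples constraints, asks the solver for a counterexample inside each example, and raises the weights of the constraints that these counterexamples violate. We do not know on which examples the true core works, so the update averages over all the counterexamples.

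\begin{lemma}\label{lem:find}
For a sufficiently large absolute integer constant $c$, FindCore has the following properties on every sample.
\begin{enumerate}
\item[(a)] Any set $R$ that it returns satisfies $|R|\le8c\,ns\Lambda^2/\mu$ and $\hat U(R)\le(1+\mu)\epsilon$.
\item[(b)] If some $J\subseteq G$ has $|J|\le s$ and $\hat U(J)\le\epsilon$, then it never returns Fail.
\item[(c)] In each round, the inner loop runs at most twice in expectation.
\end{enumerate}
\end{lemma}

\begin{proof}
Both inequalities in (a) are checked before $R$ is returned.

For (b), suppose that all $T$ rounds end with an update. By the exit condition of the inner loop, each update increases the total weight by
\[
\sum_gw_gb_g=\frac1{\#S}\sum_{i\in S}\ \sum_{g:\,y_i\not\models g}\frac{w_g}{|g|}\le\frac{\mu}{8s}W .
\]
Hence the final total weight is at most $ke^{\mu T/(8s)}$.

In each round $\#S>(1+\mu)\epsilon m$, whereas $J\wedge\phi^{(i)}\gr$ is satisfiable for at most $\epsilon m$ indices. It is therefore unsatisfiable for a fraction at least $\mu/(1+\mu)\ge\mu/2$ of $S$. For each such $i$, the point $y_i\in\phi^{(i)}$ violates a member of $J$. This gives $\sum_{g\in J}|g|b_g\ge\mu/2$. Since $\ln(1+b)\ge b/2$ on $[0,1]$, the final weights satisfy
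\[
\frac{\mu T}4\ \le\ \sum_{g\in J}|g|\ln w_g\ \le\ s\Big(\ln k+\frac{\mu T}{8s}\Big).
\]
Thus $T\le8s\ln k/\mu$, contrary to the choice of $T$.

For (c), consider the sets $V(y)=\{g\in G:y\not\models g\}$ for $y\in\mathbb R^n$. Any $t$ constraints contain at most $ts$ atoms. If they are shattered by these sets, then $2^t\le(8ets)^n$ by Theorem~\ref{thm:sign}. So the VC dimension is $O(n\ln(2ns))=O(n\Lambda)$.

We have $1\le\bar s\le s$ and $\sum_gw_g/|g|=W/\bar s$. The exit condition on $y_i$ thus reads $\pi(V(y_i))\le\xi$, where $\xi=\mu\bar s/(8s)$. Here $\gamma/(32s)\le\xi\le1/8$, so $\ln(1/\xi)=O(\Lambda)$. The number of draws is at least $\lambda/\bar s=cn\Lambda^2/(8\xi)$. For large $c$, Theorem~\ref{thm:net} shows that, with probability at least $3/4$, the set $R$ meets every $V(y)$ of measure greater than $\xi$. As $y_i\models R$, the set $V(y_i)$ does not meet $R$, and so every $y_i$ passes the test.

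Finally, $\mathbb E|R|\le\lceil\lambda/\bar s\rceil\bar s\le\lambda+s\le2\lambda$. By Markov's inequality, $|R|\le8\lambda$ with probability at least $3/4$. Each attempt therefore succeeds with probability at least $1/2$.
\end{proof}

The models $y_i$ are used only through the truth values of the atoms of $G$. A yes/no solver can supply these by fixing the atoms one at a time, provided that its language is closed under conjunction with those atoms and their negations.

\subsection{Counting Small Formulas}

\begin{lemma}\label{lem:count}
Let $N,r\ge1$ and $s\ge n$.
\begin{enumerate}
\item[(a)] On any $N$ assignments, the events ``$\pmb\rho\models F$'' with $|F|\le r$ induce at most $\exp(O(nr\ln(2N)))$ subsets.
\item[(b)] On any $N$ partial intervals, the events ``$F\wedge\phi\gr$ is satisfiable'' with $|F|\le s$ induce at most $\exp(O(ns\ln(2N)+n^2s\ln(2s)))$ subsets.
\end{enumerate}
\end{lemma}

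\begin{proof}
The \emph{shape} of a formula consists of its binary tree, its connectives and its relation symbols. There are at most $4^t2^t4^t$ shapes with $t\ge1$ atoms. Including $\top$ and $\bot$, there are at most $64^r$ shapes of size at most $r$.

For (a), each atom has $n+1$ coefficients, so it has at most $(8eN)^{n+1}$ sign patterns on the $N$ points. The number of subsets is at most $64^r(8eN)^{(n+1)r}$.

For (b), fix a shape and regard its at most $(n+1)s$ coefficients as unknowns. For each $\phi$, form a matrix $M_\phi$ with rows $(a,b)$ and $(-a,-b)$ for each atom, and one row for each finite bound of $\phi$. It has $n+1$ columns and at most $4s$ rows. We claim that the signs of its square minors determine whether $F\wedge\phi\gr$ is satisfiable.

Expand $F\wedge\phi\gr$ as a disjunction of systems of weak and strict inequalities whose rows come from $M_\phi$. The expansion does not depend on the unknowns, so it suffices to treat one such system, with augmented matrix $[H\mid h]$. By Motzkin's transposition theorem, it is infeasible exactly when there is $y\ge0$ with $y^{\mathsf T}H=0$ such that either $y^{\mathsf T}h<0$, or $y^{\mathsf T}h=0$ and $y$ is positive on a strict row.

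Write such a $y$ as a sum of vectors on extreme rays of the cone $\{y\ge0:y^{\mathsf T}H=0\}$. Either a summand has negative product with $h$, or all these products vanish and a summand is positive on a strict row. So we may take $y$ on an extreme ray. If $Y$ is its support, then the rows $H_Y$ have rank $\#Y-1$. Choose a set $K$ of $\#Y-1$ columns on which they retain this rank. By Cramer's rule, $y_Y$ is proportional to the vector of maximal minors of $H_{Y,K}$, taken with alternating signs. With the same factor, $y^{\mathsf T}h$ is proportional to $\det[h_Y\mid H_{Y,K}]$. (An empty determinant equals $1$.) Ranks are also determined by which minors vanish. Hence the signs of the minors determine, for each $Y$, whether it supports such a certificate. This proves the claim.

Each $M_\phi$ has at most $\binom{4s+n+1}{n+1}\le(6s)^{n+1}$ square minors, each of degree at most $n+1$ in the unknowns. By Theorem~\ref{thm:sign}, the number of subsets is at most
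\[
64^s\big(8e(n+1)N(6s)^{n+1}\big)^{(n+1)s}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The last core $R_L$ may have size $\tilde\Theta(ns\epsilon/\gamma)$. Applying uniform convergence to it alone would cost an extra factor $\epsilon/\gamma$ in the sample size. The coarser cores let us avoid this loss, because each larger core only has to account for a correspondingly smaller amount of probability.

\paragraph{The good event.} Let $r_j=16c\,ns\Lambda^22^j$. For $j=0,\dots,L$, apply Theorem~\ref{thm:vc} to the hidden assignments and the formulas of size at most $r_j$, with failure probability $\delta2^{-j-2}$. Call the resulting parameter $\kappa_j$. Apply it also to the partial intervals and the events of Lemma~\ref{lem:count}(b), with failure probability $\delta/2$, and call the parameter $\kappa_U$. All these conclusions hold together with probability at least $1-\delta$. This event does not refer to $\Delta$, $\alpha$ or $I$, and we assume from now on that it occurs.

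By Lemma~\ref{lem:count},
\[
\kappa_j=O\Big(\frac{2^jn^2s\Lambda^2\ln(4m)+\ln\frac1\delta}m\Big),\qquad
\kappa_U=O\Big(\frac{n^2s\Lambda\ln(4m)+\ln\frac1\delta}m\Big).
\]
Put $m_0=C\epsilon\gamma^{-2}n^2s\Lambda^5\le m$, with $C\ge3$. Then $\ln(4m)/m\le\ln(4m_0)/m_0$ and $\ln(4m_0)=O(\Lambda\ln C)$. Also $\ln(1/\delta)/m\le\gamma^2/(C\epsilon)$. As $(\ln C)/C\to0$, a large enough absolute constant $C$ gives
\begin{equation}\label{eq:kappa}
\kappa_j\le\frac{\gamma^2}{256\,\epsilon}\Big(\frac{2^j}{\Lambda^2}+1\Big),\qquad
\kappa_U\le\frac{\gamma^2}{256\,\epsilon}.
\end{equation}

\paragraph{Completeness.} Let $I$ be witnessed with probability at least $1-\epsilon+\gamma$, and let $J$ be a core for it. Whenever $I$ is witnessed under $\phi$, the formula $J\wedge\phi\gr$ is unsatisfiable. Thus $U(J)\le\epsilon-\gamma$. If $\hat U(J)\ge\epsilon$, then \eqref{eq:transfer} and \eqref{eq:kappa} would give $U(J)\ge\epsilon-\gamma/16$. Hence $\hat U(J)<\epsilon$. In particular $J$ is nonempty, and $J\subseteq G$ because $|J|\le s$. By Lemma~\ref{lem:find}(b), no call to FindCore fails, and CorePAC accepts.

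\paragraph{Soundness.} Suppose that CorePAC accepts. We show that $D(\Gamma)\le\epsilon+\gamma$. Define
\[
F_j=R_0\wedge\dots\wedge R_j\quad(0\le j\le L),\qquad E_j=F_{j-1}\wedge\neg R_j\quad(1\le j\le L).
\]
By Lemma~\ref{lem:find}(a), both formulas have size at most $r_j$, and $\hat D(F_j)\le\hat U(R_j)\le(1+2^{-j})\epsilon$.

Let $h_j=\max\{\hat D(F_j),(1+2^{-L})\epsilon\}$. This sequence is nonincreasing, it satisfies $\epsilon\le h_j\le(1+2^{-j})\epsilon$, and $h_L\le\epsilon+\gamma/2$. Its decrements $v_j=h_{j-1}-h_j$ obey
\[
0\le v_j\le2^{1-j}\epsilon,\qquad v_j\le\hat D(F_{j-1})-\hat D(F_j)=\hat D(E_j).
\]
By \eqref{eq:transfer} and \eqref{eq:kappa},
\[
D(E_j)\ \ge\ v_j-\sqrt{\kappa_jv_j}\ \ge\ v_j-\frac{\sqrt2\,\gamma}{16}\Big(\frac1\Lambda+2^{-j/2}\Big).
\]
We sum over $j=1,\dots,L$. Since $L\le\Lambda$ and $\sqrt2\,(1+\sum_{j\ge1}2^{-j/2})<5$, we obtain
\begin{equation}\label{eq:chain}
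D(F_0)-D(F_L)\ \ge\ h_0-h_L-5\gamma/16 .
\end{equation}
Next let $v=h_0+3\gamma/16$, which is at most $3\epsilon$. If $D(F_0)\ge v$, then \eqref{eq:transfer} and \eqref{eq:kappa} would give $\hat D(F_0)\ge v-\sqrt6\,\gamma/16>h_0$, which is false. So $D(F_0)<h_0+3\gamma/16$. Every $R_j$ is a subset of $\Gamma$, so $\Gamma\models F_L$. With \eqref{eq:chain}, this yields
\[
D(\Gamma)\le D(F_L)\le h_L+\gamma/2\le\epsilon+\gamma .
\]

\paragraph{Running time.} The total number of rounds is $\sum_{j\le L}O(2^js\log(2k))=O(s(\epsilon/\gamma)\log(2k))$. By Lemma~\ref{lem:find}(c), each makes at most $2m$ solver calls in expectation. Each weight is a product of at most $T$ rationals in $[1,2]$ with denominators at most $sm$, so it has polynomial length. Sampling from $\pi$ and evaluating the constraints therefore take expected polynomial time, given that the solver returns models of polynomial length, which always exist. \qed

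\section{Optimality of the Sample Size}

We now show that no algorithm can use substantially fewer examples. Here a \emph{method} is any rule, possibly randomised, that turns a sample into an answer for every pair $(\Delta,\alpha)$.

\begin{theorem}\label{thm:lower}
Let $s\ge n\ge7$, $\epsilon\le1/2$, $0<\gamma\le\epsilon/16$ and $\delta\le1/10$. Suppose that, for every $D$ and $\pmb B$, a method using $m$ examples meets both conditions of Theorem~\ref{thm:main} for all $(\Delta,\alpha)$ simultaneously, with probability at least $1-\delta$. Then
\[
m=\Omega\Big(\frac\epsilon{\gamma^2}\Big(n^2s+\ln\frac1\delta\Big)\Big).
\]
This remains true if $\Delta$ is restricted to conjunctions of fewer than $s$ convex atoms and $\alpha$ to single inequalities.
\end{theorem}

Letting $s$ grow shows that the core condition cannot be dropped: no finite sample suffices if $\Delta$ and $I$ are both unrestricted.

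A system of $s$ atoms has only about $ns$ coefficients. The additional factor $n$ arises because blurred examples can read $\Omega(n)$ separate bits from a coefficient. We prove this by bit extraction \cite{bartlett}, using the tent-map expansion of the square function \cite{yarotsky}.

\begin{lemma}\label{lem:shatter}
For $s\ge n\ge7$, there are a set $\Phi$ of partial intervals, with $\#\Phi\ge2$ and $\#\Phi=\Omega(n^2s)$, and a further partial interval $\phi_0$, with the following property. For every $X\subseteq\Phi$, some conjunction of one equation and $s-1$ inequalities is consistent with exactly those members of $\Phi\cup\{\phi_0\}$ that lie in $X$.
\end{lemma}

\begin{proof}
Let $\ell=\lfloor(n-4)/3\rfloor\ge1$ and $q=s-2\ell-3\ge(s-1)/3\ge2$. We use the $3\ell+4$ variables
\[
z_0,\dots,z_{\ell+1},\quad u_1,\dots,u_\ell,\quad e_1,\dots,e_\ell,\quad v,\ v',
\]
and fix any others to $0$. For $1\le i\le q$, $1\le j\le\ell$ and $0\le t<\ell$, the partial interval $\phi_{ijt}$ specifies:
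\begin{itemize}
\item $v=i$ and $v'=i^2$;
\item $e_j=1$ and $u_j\in[0,1]$, and $e_{j'}=u_{j'}=0$ for $j'\ne j$;
\item $z_t\in[\frac12,1]$, and $z_{t'}\in[0,1]$ for $t'\ne t$.
\end{itemize}
These $q\ell^2$ partial intervals form $\Phi$. Let $\phi_0$ fix $z_0=1$ and set all other variables to $0$.

Write $\theta(z)=\min\{2z,2-2z\}$. Given $X$, define a sequence $\zeta=\zeta^{ij}$ for each pair $(i,j)$ as follows. Put $\zeta_{\ell+1}=1$ and $\zeta_\ell=\frac12$. For $t=\ell-1,\dots,0$, put $\zeta_t=1-\zeta_{t+1}/2$ if $\phi_{ijt}\in X$, and $\zeta_t=\zeta_{t+1}/2$ otherwise. Then $0<\zeta_t<1$ and $\zeta_{t+1}=\theta(\zeta_t)$ for $t\le\ell$. For $t<\ell$, we have $\zeta_t\ge\frac12$ exactly when $\phi_{ijt}\in X$.

Let $\omega_{ij}=\zeta^{ij}_0$ and $Q(z)=z_0-\sum_{r=1}^{\ell+1}4^{-r}z_r$. Consider the following $s$ linear constraints:
\begin{align}
&z_r\le2z_{r-1},\qquad z_r\le2-2z_{r-1} &&(1\le r\le\ell+1),\label{eq:tent}\\
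&z_0=u_1+\dots+u_\ell,\label{eq:sum}\\
&Q(z)-\sum_{j'=1}^\ell\big(2\omega_{i'j'}u_{j'}-\omega_{i'j'}^2e_{j'}\big)\le v'-2i'v+i'^2&&(1\le i'\le q).\label{eq:row}
\end{align}
The example $\phi_0$ violates \eqref{eq:sum}. Under $\phi_{ijt}$, equation \eqref{eq:sum} says $u_j=z_0$, and \eqref{eq:row} becomes
\begin{equation}\label{eq:row2}
\big(Q(z)-z_0^2\big)+(z_0-\omega_{i'j})^2\le(i-i')^2 .
\end{equation}
Telescoping gives the identity
\[
Q(z)-z_0^2=\sum_{r=1}^{\ell+1}4^{-r}\big[4z_{r-1}(1-z_{r-1})-z_r(2-z_r)\big]+4^{-\ell-1}z_{\ell+1}(1-z_{\ell+1}).
\]
The function $y(2-y)$ is strictly increasing on $[0,1]$, and at $y=\theta(z)$ it equals $4z(1-z)$. So for $z\in[0,1]^{\ell+2}$ satisfying \eqref{eq:tent}, every term on the right is nonnegative, and bracket $r$ vanishes exactly when $z_r=\theta(z_{r-1})$.

Consequently, \eqref{eq:row2} with $i'=i$ forces $z_0=\omega_{ij}$ and then $z=\zeta^{ij}$. Conversely, $z=\zeta^{ij}$ satisfies \eqref{eq:tent} and has $Q(z)=z_0^2$. It satisfies \eqref{eq:row2} for every $i'$, because $|\omega_{ij}-\omega_{i'j}|\le1$. The system is therefore consistent with $\phi_{ijt}$ exactly when $\zeta^{ij}_t\ge\frac12$, that is, when $\phi_{ijt}\in X$.
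\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Assouad's method (see \cite{tsybakov}). Let $d=\lfloor\#\Phi/2\rfloor$, and label $2d$ members of $\Phi$ as $\psi_{a,b}$, with $1\le a\le d$ and $b=\pm1$. For $\tau\in\{\pm1\}^d$, let $\Gamma_\tau$ be the system of Lemma~\ref{lem:shatter} for $X=\{\psi_{a,\tau_a}:1\le a\le d\}$. Write it as $\Delta_\tau\wedge\neg\alpha_\tau$, by taking $\alpha_\tau$ to be the negation of one of its inequalities.

Let $p=\epsilon-3\gamma$. For $\sigma\in\{\pm1\}^d$, let $P_\sigma$ give probability $(p+5\gamma b\sigma_a)/d$ to $\psi_{a,b}$ and probability $1-2p$ to $\phi_0$. As the hidden assignment behind $\psi_{a,\sigma_a}$, choose a model of $\Gamma_\sigma$ lying in it. Behind each other example, choose any of its points. This finite joint distribution defines $D_\sigma$ and a blurring process whose examples have law $P_\sigma$. Under it,
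\[
D_\sigma(\Gamma_\sigma)=\epsilon+2\gamma,\qquad U(\Gamma_\tau)=p+5\gamma\langle\sigma,\tau\rangle/d .
\]
So the query indexed by $\sigma$ must be rejected. If $\langle\sigma,\tau\rangle\le2d/5$, then $I=\neg\Gamma_\tau$ is witnessed with probability at least $1-\epsilon+\gamma$ and has the core $\Gamma_\tau$. The query indexed by $\tau$ must then be accepted.

Let $\hat\sigma$ be the first index that the method rejects, or a fixed index if it rejects none. With probability at least $0.9$, we have $\langle\sigma,\hat\sigma\rangle>2d/5$. Thus $\mathbb E\langle\sigma,\hat\sigma\rangle\ge(0.36-0.1)d>d/4$ for every $\sigma$. On the other hand, if $\sigma$ and $\sigma'$ differ in one coordinate, then
\[
\mathrm{KL}(P_\sigma\|P_{\sigma'})=\frac{10\gamma}d\ln\frac{p+5\gamma}{p-5\gamma}\le\frac{200\gamma^2}{d\epsilon},
\]
since $p-5\gamma\ge\epsilon/2$. For uniform $\sigma$, each $\mathbb E[\sigma_a\hat\sigma_a]$ is at most the largest total variation distance between $P_\sigma^m$ and $P_{\sigma'}^m$ over such pairs. By Pinsker's inequality, this is at most $\sqrt{100m\gamma^2/(d\epsilon)}$. Hence $m\ge d\epsilon/(1600\gamma^2)$.

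For the term in $\delta$, take $\Delta=\top$ and $\alpha:(x_1\le0)$, with no blurring. Let $x_1$ be Bernoulli with mean $\epsilon-\gamma$ or $\epsilon+2\gamma$, and let the other variables be $0$. The method must accept in the first case, as $I=\alpha$ shows, and it must reject in the second. The divergence between the two laws is at most $9\gamma^2/((\epsilon+2\gamma)(1-\epsilon-2\gamma))\le21\gamma^2/\epsilon$. By the Bretagnolle--Huber inequality (see \cite{tsybakov}), the two error probabilities sum to at least $\frac12e^{-21m\gamma^2/\epsilon}$. Thus $m\ge\frac{\epsilon}{21\gamma^2}\ln\frac1{4\delta}$. The two bounds together prove the theorem.
\end{proof}

\section{Applying the Guarantee to Optimisation}

The OptimisePAC algorithm of \cite{rader} bounds an objective function by a binary search over calls to DecidePAC. Its guarantee is for one objective and one KB, fixed in advance. With CorePAC in the search, both may depend on the data.

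Let $\Delta$ be a conjunction of convex atoms, let $f$ be linear, and suppose that we start with bounds for which $\Delta\models l<f\le u$. In each step, run CorePAC on the query $f\le(l+u)/2$. Move $u$ to the midpoint if it accepts, and move $l$ there if it rejects.

\begin{corollary}\label{cor:opt}
For the sample of Corollary~\ref{cor:linear}, with probability at least $1-\delta$, the following holds for all such $\Delta$ and $f$ and after any number of steps:
\begin{itemize}
\item $\Delta\Rightarrow(f\le u)$ is $(1-\epsilon-\gamma)$-valid; and
\item $f$ exceeds $l$ at some model of $\Delta\wedge I$, for every conjunction $I$ of convex atoms that is consistent with $\Delta$ and witnessed with probability at least $1-\epsilon+\gamma$.
\end{itemize}
Each step halves $u-l$ and takes expected polynomial time.
\end{corollary}

\begin{proof}
Both statements hold initially. Assume the event of Corollary~\ref{cor:linear}. If a midpoint is accepted, then the first statement holds for the new $u$. If it is rejected, then no $I$ as above satisfies $\Delta\wedge I\models f\le l$ for the new $l$, which gives the second statement.
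\end{proof}

\section{Related Work}

The closest results are the implicit learning theorems of \cite{juba13,belle,mocanu,rader}, from which we take the model and the form of the guarantee. Other work treats probability logics \cite{juba19a,ge26a}, or constructs explicit proofs when the masking process hides counterexamples only to a bounded degree \cite{juba19b,ge26b}. We are not aware of an earlier efficient implicit learning algorithm that handles arithmetic knowledge bases and queries of unbounded size, chosen with full knowledge of the sample.

Reuse of a sample is the subject of adaptive data analysis \cite{dwork}. At fixed accuracy, efficient general mechanisms answer $K$ adaptive queries from $\tilde O(\sqrt K)$ examples \cite{bassily}, provided that the analyst sees only the answers. For arbitrary statistical queries in high dimension, polynomial dependence on $K$ is necessary for efficient mechanisms under cryptographic assumptions \cite{hardt,steinke}. Our guarantee has no dependence on $K$ and allows the sample to be public. It is possible because implicit learning may reject a valid query that no witnessed knowledge supports.

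Several of our techniques come from computational geometry. Reweighting with nets is due to \cite{clarkson,bronnimann}, and a version with costs appears in \cite{even}. We apply it to many satisfiability problems at once, of which an unknown part are outliers. The functional nets of Har-Peled and Jones \cite{harpeled} use one sample to certify that a convex body has small measure, or else to find a point inside it. They concern fully observed points and do not give a two-sided guarantee with an additive gap.

Counting the signs of determinants, as in Lemma~\ref{lem:count}(b), follows Goldberg and Jerrum \cite{goldberg} and Kupavskii \cite{kupavskii}. The constraints \eqref{eq:tent} resemble the deformed cubes of linear programming \cite{amenta} and also occur in relaxations of quadratic programs \cite{beach}. A recent preprint \cite{vertex} shows that polytopes with $2d$ vertices in $\mathbb R^d$ have VC dimension of order $d^3$. Membership in a convex hull is a linear system with unobserved variables, so this gives another route to shattered sets of order $n^3$ when $s$ is proportional to $n$.

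\section{Conclusion}

We have shown that one sample of blurred examples supports implicit learning for all knowledge bases and queries in linear arithmetic, and that polynomially many solver calls achieve this with a nearly optimal number of examples. Two questions remain. First, our lower bound uses implicit knowledge that need not be convex, so we do not know whether the factor $n^3$ in Corollary~\ref{cor:linear} can be reduced while keeping polynomial time. Second, our results are theoretical and the constants are not optimised, so the practical performance of CorePAC has yet to be measured.

\end{document}
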